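# A Leave-One-Out Analysis of Maximum Likelihood Estimation of Entropy and Power Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiao, Venkat, Han, and Weissman determined, up to constants, the worst case squared error risk of the Maximum Likelihood Estimator (MLE) of the Shannon entropy and of the power sums of a discrete distribution. We give a short, self-contained proof of their upper and lower bounds, with equal or better constants. Both the bias and the variance are controlled by one random variable, the empirical frequency of the last observation, and Jensen's inequality reduces the analysis to two first moment calculations. No approximation theory, negative association, or tail bounds are needed. One explicit lower bound in the original paper is false as printed when the exponent is close to one. We prove a corrected version that gives the same rate.

## I. Introduction

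Let $P=(p_1,\dots,p_S)$ be an unknown distribution on $S$ symbols. Two standard measures of its randomness are the Shannon entropy and the power sum,
$$H(P)=\sum_{i=1}^S -p_i\ln p_i,\qquad F_\alpha(P)=\sum_{i=1}^S p_i^\alpha,\quad \alpha>0.$$
Given $n$ independent samples, the MLE evaluates these functionals at the empirical distribution. The main result of Jiao, Venkat, Han, and Weissman [1, Theorems 1–3] consists of matching nonasymptotic bounds on its worst case risk. In particular, on large alphabets the MLE is consistent exactly when $n\gg S$ for $H$, and when $n\gg S^{1/\alpha}$ for $F_\alpha$ with $\alpha<1$. Minimax estimators save a logarithmic factor in both problems [2], [3].

Parts of this result have other proofs. For the entropy, Antos and Kontoyiannis [4] bounded the variance by $(\ln n)^2/n$, Paninski [5] bounded the bias, and Wu and Yang [3, Prop. 1] gave a proof of the rate. For power sums, Acharya *et al.* [6] worked under Poisson sampling. Their Lemma 4 is a short bias bound of the same order as ours when $\alpha<1$. When $\alpha>1$, it gives $\lambda^{\alpha-1/2}$ at a large mean count $\lambda$, where the true order is $\lambda^{\alpha-1}$. Fukuchi and Sakuma [7] extended part of [1] to other additive functionals, again using moduli of smoothness.

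Our contribution is a direct proof of the whole result for a fixed sample size. Table I shows what it replaces.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Bias, $\alpha<2$ | Positive linear operators, two moduli of smoothness | Jensen's inequality |
| Variance, $\alpha<1$ | Negative association, two regimes of $p_i$, Taylor remainders, Chernoff bounds | Delete one sample and count the observed symbols |
| Variance, entropy | Conditional analysis of a resampled observation | The same deletion argument |
| Bias lower bound, power sums | Expansions of degrees three and five | The event that a symbol is unseen |
| Lower bounds of order $1/n$ | Van Trees inequality, two imported minimax bounds | One two-point lemma |

*Table I: Comparison of the two proofs.*

The individual tools are known. Conditioning on one observation is binomial size biasing, which Mesner [8] and Hashino and Tsukuda [9] use for the entropy, the latter together with Jensen's inequality. The deletion form of the Efron–Stein inequality is standard [10] and appears in work on occupancy counts [11]. Our two-point lemma applies the Chapman–Robbins argument [12] to the kind of pair used in [2], [3]. The second order term in the entropy lower bound is obtained by the method of Braess and Sauer [13], which we carry out in full. The simplification comes from expressing both bias and variance through the same variable, and from the one-event lower bound on the bias. We do not treat the application to Dirichlet smoothing in [1].

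Section II fixes notation and Section III states the results. Section IV proves three lemmas, from which Sections V and VI derive the upper and lower bounds. The Appendix compares our constants with those of [1].

## II. Preliminaries

Let $\mathcal M_S$ be the set of distributions on $\{1,\dots,S\}$, and let $Z_1,\dots,Z_n$ be i.i.d. with law $P\in\mathcal M_S$. The count of symbol $i$ is $X_i\sim\mathsf B(n,p_i)$. Write $\hat p_i=X_i/n$ and $P_n=(\hat p_1,\dots,\hat p_S)$.

Both functionals have the form $F(P)=\sum_i f(p_i)$ with $f(0)=0$. The risk $\mathbb E_P(F(P_n)-F(P))^2$ equals $\mathsf{Bias}^2+\mathsf{Var}$, where $\mathsf{Var}$ is the variance of $F(P_n)$ and
$$\mathsf{Bias}=\sum_i\big(\mathbb E f(\hat p_i)-f(p_i)\big).\tag{1}$$
By Jensen's inequality, all terms of (1) are nonnegative if $f$ is convex, and all are nonpositive if $f$ is concave. We also use $\sum_i p_i^\beta\le S^{1-\beta}$ for $0<\beta<1$.

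*Notation:* $R_\alpha$ and $R_H$ denote the suprema over $\mathcal M_S$ of the risks of $F_\alpha(P_n)$ and $H(P_n)$. We write $a\wedge b=\min\{a,b\}$. Constants in $\asymp$ depend only on $\alpha$. Symbols with $p_i=0$ are omitted from sums. Lower bounds assume $S\ge2$, since the risk is zero when $S=1$.

## III. Main results

### A. Estimating $F_\alpha(P)$

**Theorem 1 (Upper bounds).** *For all $n,S\ge1$ and $P\in\mathcal M_S$, the estimator $F_\alpha(P_n)$ satisfies the following.*

1. *If $\alpha\ge2$, then*
$$|\mathsf{Bias}|\le\frac{\alpha(\alpha-1)}{2n},\qquad \mathsf{Var}\le\frac{\alpha^2}{4n}.$$
2. *If $1<\alpha<2$, then*
$$|\mathsf{Bias}|\le \frac1{n^{\alpha-1}}\wedge\frac{(\alpha-1)S^{2-\alpha}}{n},\qquad \mathsf{Var}\le\frac{\alpha^2}{4n}.$$
3. *If $1/2\le\alpha<1$, then*
$$|\mathsf{Bias}|\le S^{1-\alpha}\wedge\frac S{n^\alpha},\qquad \mathsf{Var}\le\frac{(S\wedge n)^{2-2\alpha}}{n}.$$
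4. *If $0<\alpha<1/2$, then*
$$|\mathsf{Bias}|\le S^{1-\alpha}\wedge\frac S{n^\alpha},\qquad \mathsf{Var}\le\frac{S\wedge n}{n^{2\alpha}}.$$

For $\alpha>1$, the statement and its proof also apply to $S=\infty$.

**Theorem 2 (Lower bounds).** *Let $\alpha>0$, $\alpha\ne1$, and $S\ge2$. For $n\ge2$,*
$$R_\alpha\ge\frac{(1-\alpha)^2\big((S-1)\wedge n\big)^2}{16\,n^{2\alpha}}.\tag{2}$$
*For $n\ge1$, with $A=(2(S-1))^{1-\alpha}$,*
$$R_\alpha\ge\Big(\frac32\Big)^{2-2\alpha}\,\frac{\alpha^2(A-1)^2}{49\,n}.\tag{3}$$

We have $1-A\ge1-2^{1-\alpha}$ when $\alpha>1$, and $A-1\ge(1-2^{\alpha-1})S^{1-\alpha}$ when $\alpha<1$. The two theorems therefore give the rates found in [1].

**Corollary 1.** *For $n,S\ge2$,*
$$R_\alpha\asymp\begin{cases}S^2/n^{2\alpha}, & 0<\alpha\le1/2,\ n\ge S,\\ S^2/n^{2\alpha}+S^{2-2\alpha}/n, & 1/2<\alpha<1,\ n\ge S,\\ n^{-2(\alpha-1)}, & 1<\alpha<3/2,\ S\ge n,\\ n^{-1}, & \alpha\ge3/2.\end{cases}$$

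Remark 1 below supplies the rate for $1<\alpha<3/2$ and $S<n$ as well.

### B. Estimating $H(P)$

Let $R_{\rm MM}$ be the worst case risk of the Miller–Madow estimator $H(P_n)+\frac{S-1}{2n}$.

**Theorem 3.** *For all $n,S\ge1$ and $P\in\mathcal M_S$, the estimator $H(P_n)$ satisfies*
$$|\mathsf{Bias}|\le\ln\Big(1+\frac{S-1}n\Big),\qquad \mathsf{Var}\le\frac{(\ln n)^2\wedge(1+\ln S)^2}{n}.$$
*If $S\ge2$ and $n\ge15S$, then*
$$R_H\ge\frac12\Big(\frac{S-1}{2n}+\frac{S^2}{20n^2}-\frac1{12n^2}\Big)^2+\frac{\ln^2S}{98n},$$
$$R_{\rm MM}\ge\frac12\Big(\frac{S^2}{20n^2}-\frac1{12n^2}\Big)^2+\frac{\ln^2S}{98n}.$$

**Corollary 2.** *If $S\ge2$ and $n\ge15S$, then $R_H\asymp S^2/n^2+(\ln^2S)/n$.*

## IV. Fundamental ideas of the analysis

The upper bounds rest on the empirical frequency of the last observation,
$$Y=\hat p_{Z_n}\in[1/n,1].$$

### A. Variance

Deleting the last observation, without renormalizing, changes a single coordinate of $P_n$ from $Y$ to $Y-1/n$.

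**Lemma 1.** *Let $D=n\,[f(Y)-f(Y-1/n)]$. For every constant $c$,*
$$\mathsf{Var}(F(P_n))\le\frac{\mathbb E(D-c)^2}{n}.$$

*Proof.* Put $T=F(P_n)$ and
$$T_j=\frac cn+\sum_i f\Big(\hat p_i-\frac{\mathbf 1(Z_j=i)}n\Big).$$
Then $T_j$ does not depend on $Z_j$, and $T-T_j$ has the law of $(D-c)/n$.

The rest is the usual proof of the Efron–Stein inequality. The operator $\Pi_j=\mathbb E[\,\cdot\mid Z_1,\dots,Z_j]-\mathbb E[\,\cdot\mid Z_1,\dots,Z_{j-1}]$ is an orthogonal projection in $L^2$, and $\Pi_jT_j=0$ by independence. Since martingale differences are orthogonal,
$$\mathsf{Var}(T)=\sum_{j=1}^n\|\Pi_jT\|_2^2=\sum_{j=1}^n\|\Pi_j(T-T_j)\|_2^2\le\sum_{j=1}^n\|T-T_j\|_2^2=\frac{\mathbb E(D-c)^2}n.\qquad\blacksquare$$

### B. Bias

The mean of the MLE is also an expectation over $Y$.

**Lemma 2.** *For every function $g$ on $(0,1]$,*
$$\mathbb E\,g(Y)=\mathbb E\sum_{i:\hat p_i>0}\hat p_i\,g(\hat p_i).\tag{4}$$
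*Moreover,*
$$\mathbb E[Y\mid Z_n=i]=p_i+\frac{1-p_i}n,\qquad \mathbb E\frac1Y\le S\wedge n.\tag{5}$$

*Proof.* The sum in (4) equals $\frac1n\sum_{j=1}^n g(\hat p_{Z_j})$, and each $\hat p_{Z_j}$ has the law of $Y$. Given $Z_n=i$, we have $nY-1\sim\mathsf B(n-1,p_i)$, which gives the conditional mean. Taking $g(y)=1/y$ in (4) shows that $\mathbb E[1/Y]$ is the expected number of distinct symbols observed. $\blacksquare$

The first half of (5) will bound the bias, and the second half the variance.

### C. Lower bounds

One pair of distributions gives all the lower bounds of order $1/n$.

**Lemma 3.** *Let $S\ge2$. Let $f$ be continuous on $[0,1]$, differentiable on $(0,1)$, and either convex or concave. Every estimator $T$ satisfies*
$$\sup_{P\in\mathcal M_S}\mathbb E_P(T-F(P))^2\ge\frac{\Delta^2}{49n},\qquad \Delta=\Big|f'\Big(\frac1{3(S-1)}\Big)-f'\Big(\frac23\Big)\Big|.$$

*Proof.* Call the supremum $R$, and let $Q_t=(1-t,\frac t{S-1},\dots,\frac t{S-1})$. Since $f'$ is monotone, for $0<t\le1/3$ we have
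$$\Big|\frac d{dt}F(Q_t)\Big|=\Big|f'\Big(\frac t{S-1}\Big)-f'(1-t)\Big|\ge\Delta.$$
Take $\delta=1/(3\sqrt n)$, $P=Q_{1/3}$ and $Q=Q_{1/3-\delta}$. Then $|F(Q)-F(P)|\ge\delta\Delta$.

The likelihood ratio $L=dQ^{\otimes n}/dP^{\otimes n}$ satisfies $\mathbb E_PL^2=(1+\frac92\delta^2)^n\le e^{1/2}$. By the Cauchy–Schwarz inequality,
$$|F(Q)-F(P)|=\big|\mathbb E_Q[F(Q)-T]+\mathbb E_P[L\,(T-F(P))]\big|\le(1+e^{1/4})\sqrt R\le\tfrac73\sqrt R.$$
Hence $\sqrt R\ge\Delta/(7\sqrt n)$. $\blacksquare$

## V. Proofs of the upper bounds

### A. Bounding the bias

*1) Power sums with $\alpha<2$.* Equation (4) gives $\mathbb EF_\alpha(P_n)=\sum_ip_i\,\mathbb E[Y^{\alpha-1}\mid Z_n=i]$. Put $r_i=p_i+1/n$, so that $\mathbb E[Y\mid Z_n=i]\le r_i$.

For $1<\alpha<2$, the function $y^{\alpha-1}$ is concave and increasing. Thus
$$0\le\mathsf{Bias}\le\sum_ip_i\big(r_i^{\alpha-1}-p_i^{\alpha-1}\big).$$
The difference in parentheses is at most $n^{1-\alpha}$ by subadditivity, and at most $(\alpha-1)p_i^{\alpha-2}/n$ by concavity. Summing, with $\sum_ip_i^{\alpha-1}\le S^{2-\alpha}$, gives both bounds.

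For $0<\alpha<1$, the function $y^{\alpha-1}$ is convex and decreasing. Using also $p_i^\alpha\le r_i^\alpha$, we get
$$0\le-\mathsf{Bias}\le\sum_i\big(r_i^\alpha-p_ir_i^{\alpha-1}\big)=\frac1n\sum_ir_i^{\alpha-1}\le\frac S{n^\alpha}.$$
In addition, $-\mathsf{Bias}\le F_\alpha(P)\le S^{1-\alpha}$.

*2) Power sums with $\alpha\ge2$.* Here $0\le f''\le\alpha(\alpha-1)$. As in [1], Taylor's formula bounds the $i$th term of (1) by $\frac12\alpha(\alpha-1)\mathsf{Var}(\hat p_i)\le\alpha(\alpha-1)p_i/(2n)$, and we sum over $i$.

*3) Entropy.* By (4), Jensen's inequality and (5), we recover the bound of [5]:
$$0\le-\mathsf{Bias}=\mathbb E\ln\frac Y{p_{Z_n}}\le\ln\sum_i\mathbb E[Y\mid Z_n=i]\le\ln\Big(1+\frac{S-1}n\Big).$$

### B. Bounding the variance

*1) Power sums with $\alpha>1$.* The mean value theorem gives $0\le D\le\alpha$. Lemma 1 with $c=\alpha/2$ yields $\mathsf{Var}\le\alpha^2/(4n)$.

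*2) Power sums with $\alpha<1$.* Since $x^\alpha\ge xY^{\alpha-1}$ for $0\le x\le Y$, we have $0\le D\le Y^{\alpha-1}$. Lemma 1 with $c=0$ and (5) yield
$$\mathsf{Var}\le\frac1n\,\mathbb E\big[(1/Y)^{2-2\alpha}\big]\le\begin{cases}(S\wedge n)^{2-2\alpha}/n,&\alpha\ge1/2,\\ (S\wedge n)/n^{2\alpha},&\alpha<1/2.\end{cases}$$
The first case is Jensen's inequality. The second uses $(1/Y)^{1-2\alpha}\le n^{1-2\alpha}$.

*3) Entropy.* With $k=nY$, we have $D=\ln(1/Y)-\theta_k$, where $\theta_1=0$ and $\theta_k=(k-1)\ln\frac k{k-1}\in[0,1]$ for $k\geq 2$. Also $\theta_k\le\ln k$, because equality holds for $k=1,2$, and $\ln k>1$ for $k\ge3$. Therefore
$$|D|\le\ln n\qquad\text{and}\qquad|D|\le1+\ln(1/Y).$$
The function $(1+\ln u)^2$ is increasing and concave on $[1,\infty)$, its second derivative being $-2u^{-2}\ln u$. So (5) gives $\mathbb ED^2\le(1+\ln S)^2$. Lemma 1 with $c=0$ now gives both variance bounds.

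This proves Theorem 1 and the upper bounds in Theorem 3. $\blacksquare$

## VI. Proofs of the lower bounds

### A. Lower bounds for estimation of $F_\alpha(P)$

Give mass $1/n$ to each of $(S-1)\wedge n$ symbols, and put any remaining mass on one further symbol. The count $X$ of a symbol of mass $1/n$ has mean one. The function $x^\alpha-1-\alpha(x-1)$ has constant sign on $[0,\infty)$, by convexity or concavity. Keeping only the event $X=0$, we obtain for $n\ge2$
$$|\mathbb EX^\alpha-1|=\mathbb E\,|X^\alpha-1-\alpha(X-1)|\ge|\alpha-1|\Big(1-\frac1n\Big)^n\ge\frac{|\alpha-1|}4.$$
Each such symbol thus contributes at least $|\alpha-1|/(4n^\alpha)$ in absolute value to (1). All terms of (1) have the same sign, so (2) follows.

Inequality (3) is Lemma 3 for $f(x)=x^\alpha$, where $\Delta=\alpha(3/2)^{1-\alpha}|A-1|$. This proves Theorem 2. $\blacksquare$

### B. Lower bounds for estimation of $H(P)$

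The Miller–Madow correction cancels the leading term of the bias, so we need the next term too. Following [13], we use a Taylor polynomial of odd degree as a global lower bound.

Let $P$ be uniform, and put $p=1/S$, $q=1-p$, $\lambda=n/S$ and $U=X_1/\lambda-1$. The sixth derivative of $(1+u)\ln(1+u)$ is positive on $(-1,\infty)$. Taylor's formula, extended to $u=-1$ by continuity, gives
$$-\mathsf{Bias}=\mathbb E[(1+U)\ln(1+U)]\ge\mathbb E\Big[U+\frac{U^2}2-\frac{U^3}6+\frac{U^4}{12}-\frac{U^5}{20}\Big].$$
The central moments of the binomial law give $\mathbb EU=0$ and
$$\mathbb EU^2=\frac q\lambda,\qquad \mathbb EU^3=\frac{q(q-p)}{\lambda^2},\qquad \mathbb EU^4=\frac{3q^2}{\lambda^2}+\frac{q(1-6pq)}{\lambda^3},$$
$$\mathbb EU^5=\frac{10q^2(q-p)}{\lambda^3}+\frac{q(q-p)(1-12pq)}{\lambda^4}.$$
The last fraction is at most $q/\lambda^4$, since $0\le q-p\le1$. Collecting powers of $\lambda$, we find for $\lambda\ge1$
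$$-\mathsf{Bias}\ge\frac q{2\lambda}+\frac{1-p^2}{12\lambda^2}-\frac{q^3}{2\lambda^3}+\frac q{12\lambda^3}-\frac q{20\lambda^4}\ge\frac q{2\lambda}+\frac{1-p^2}{12\lambda^2}-\frac1{2\lambda^3}.$$
When $\lambda\ge15$, we have $\frac1{12}-\frac1{2\lambda}\ge\frac1{20}$, and hence
$$-\mathsf{Bias}\ge\frac{S-1}{2n}+\frac{S^2}{20n^2}-\frac1{12n^2}.$$
It follows that the Miller–Madow estimator has absolute bias at least $\frac{S^2}{20n^2}-\frac1{12n^2}>0$.

Lemma 3 applies to both estimators, with $\Delta=\ln(2(S-1))\ge\ln S$. Averaging its bound with the squared bias completes the proof of Theorem 3. $\blacksquare$

**Remark 1.** The bias bound of order $S^{2-\alpha}/n$ in Theorem 1, which is not in [1], is sharp. Let $1<\alpha<2$ and $2\le S\le n$, and keep the notation above. The fourth derivative of $(1+u)^\alpha$ is positive, so at the uniform distribution
$$\mathsf{Bias}\ge\alpha(\alpha-1)S^{1-\alpha}\Big(\frac{\mathbb EU^2}2-\frac{(2-\alpha)\,\mathbb EU^3}6\Big)\ge\frac{\alpha(\alpha-1)S^{2-\alpha}}{6n}.$$
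Together with Theorems 1 and 2, this gives $R_\alpha\asymp(S\wedge n)^{4-2\alpha}/n^2+1/n$ for all $n,S\ge2$.

## Appendix: Comparison with the constants in [1]

This appendix is not used in the proofs above. It checks our statements against Theorems 1–3 of [1].

### A. Upper bounds for power sums

For $\alpha\ge2$ the statements coincide, as do the variance bounds for $1<\alpha<2$. For $\alpha<1$, the variance bound in [1] is $120\alpha^{-2}(S\wedge n)n^{-2\alpha}$ plus either $10S^{2-2\alpha}/n$ (if $\alpha\ge1/2$) or $10S/n^{2\alpha}$ (if $\alpha<1/2$). Ours is smaller.

With $G=S^{1-\alpha/2}n^{-\alpha/2}$, the remaining bias bounds in [1] are
$$\frac{3G}2\wedge\frac{5S}{2n^\alpha}\quad(0<\alpha<1),\qquad\frac4{n^{\alpha-1}}\wedge3G\wedge\frac{5SC_{\alpha,n}}{2n}\quad(1<\alpha<2).$$
In each range, our bound is the minimum of two numbers whose geometric mean is at most $G$. Only the term involving $C_{\alpha,n}$ therefore needs an argument.

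By definition, $C_{\alpha,n}/n$ is the supremum of $|u^\alpha-2m^\alpha+v^\alpha|$ over $u,v\in[0,1]$ with midpoint $m$ and $|u-v|\le2t\sqrt{m(1-m)}$, where $t=n^{-1/2}$. Choosing $u,v=(1\pm t)/2$ gives
$$C_{\alpha,n}\ge n2^{-\alpha}\big[(1+t)^\alpha+(1-t)^\alpha-2\big]\ge2^{-\alpha}\alpha(\alpha-1)\ge\frac{\alpha-1}2.$$
Here we used $\binom\alpha{2j}\ge0$ for all $j$ and $2^{\alpha-1}\le\alpha$, both valid for $1<\alpha<2$. Thus $(\alpha-1)S^{2-\alpha}/n\le2SC_{\alpha,n}/n$, and our Theorem 1 implies all of [1, Theorem 1].

### B. Lower bounds for power sums

Part 1 of [1, Theorem 2] states that $R_\alpha\ge C_\alpha/n$ for $\alpha\ge3/2$ and some $C_\alpha>0$. This follows from (3).

Part 2 states that $\liminf_n n^{2(\alpha-1)}R_\alpha>0$ for $1<\alpha<3/2$ and $S=cn$ with $c>0$. Part 4 states that $R_\alpha\ge B$ for $\alpha<1/2$ and $n\ge S$, where
$$B=\frac{\alpha^2(1-\alpha)^2(S-1)^2}{36n^{2\alpha}}\Big(1-\frac1n\Big)^2.$$
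Both follow from (2).

Part 3 asserts, for $1/2\le\alpha<1$ and $n\ge S$, that
$$R_\alpha\ge\frac B2+\frac{\alpha^2}{64en}\Big[A-2^{-\alpha}-\frac{1-\alpha}{4n}(A+2^{-\alpha})\Big]^2-\frac12e^{-n/4}S^{2-2\alpha}.\tag{6}$$
This is false for $\alpha$ near one. Fix $S=2$ and $n=100$, and let $\alpha\uparrow1$. Then $F_\alpha\to1$ uniformly on $\mathcal M_2$, so $R_\alpha\to0$. The right side of (6), however, tends to $1/(25600e)-e^{-25}/2>0$.

Averaging (2) and (3) gives a replacement that holds for all $1/2\le\alpha<1$ and $n\ge S\ge2$:
$$R_\alpha\ge\frac{(1-\alpha)^2(S-1)^2}{32n^{2\alpha}}+\frac{\alpha^2(A-1)^2}{98n}.\tag{7}$$
It yields the rate $S^2/n^{2\alpha}+S^{2-2\alpha}/n$ for which (6) is used in [1]. It also implies (6) as printed whenever $A\ge3$. Indeed, the bracket in (6) then lies between $0$ and $A-\frac12\le\frac54(A-1)$, and $(5/4)^2/(64e)<1/98$.

### C. Entropy

Our Theorem 3 is [1, Theorem 3] with $(1+\ln S)^2$ in place of $2(3+\ln S)^2$ in the variance bound, and with the unspecified constant in the lower bounds equal to $1/98$.
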